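# The Price of Source Complexity in Generalization Bounds for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the generalization bounds of Zhang, Zhang and Ye for domain adaptation can be improved. Those bounds pay for the integral probability metric between the domains and for the complexity of the function class on the *source* domain. We ask whether the complexity on the *target* domain can take its place.

Without target data, it essentially never can. Even when the metric is zero, every class with $M$ behaviors on the target domain needs $\Omega(\ln\ln M)$ samples from some source, and this is sharp. In particular, no infinite class admits a bound in terms of its target complexity alone.

With target data, we find the minimax generalization error up to absolute constants, as a function of the metric, the two sample sizes and the two VC dimensions. The source complexity can then be removed at a cost of $d_T\ln(eN_T/d_T)/N_T$ and a factor $\sqrt{\ln(e+N_S/N_T)}$, and both costs are necessary. This rate can be almost quadratically better than that of every convex combination of the source and target empirical risks.

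## 1 Introduction

A generalization bound controls the distance between estimated and true risks, uniformly over a function class. When training and test data have the same distribution, one complexity measure of the class governs this distance.

In domain adaptation there are two complexities, because a class can be simple on the target domain and rich on a source domain. Zhang, Zhang and Ye [ZZY] keep them apart. They measure the difference between domains by the integral probability metric $D_{\mathcal F}(S,T)$ of the loss class. They study two settings: domain adaptation with multiple sources, and domain adaptation combining source and target data.

In the second setting, let the class have VC dimension $d_S$ on the source domain and $d_T$ on the target domain, and give weight $\tau$ to the target sample. Their Rademacher bound [ZZY, Theorem 6.2] then has the order

$$
(1-\tau)\Big(D_{\mathcal F}(S,T)+\sqrt{d_S/N_S}\Big)+\tau\sqrt{d_T/N_T}. \tag{1}
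$$

The learner is tested only on the target domain. Moreover, if $D_{\mathcal F}(S,T)=0$, every source sample gives an unbiased estimate of every target risk. It is therefore natural to hope that a better procedure could replace $d_S$ by $d_T$. This paper determines the extent to which that is possible.

### 1.1 Overview of Main Results

There are three main results.

- **Multiple sources.** Fix any class $\mathcal H$ on the target domain, and let the class be arbitrary on the sources. At zero metric, a proper learner needs between $c\ln\ln|\mathcal H|$ and $C\ln|\mathcal H|$ source samples. Both ends are attained, and the upper end is the right order whenever the VC dimension is bounded.

- **Combining source and target data.** If $d_S\ge d_T$ and $D_{\mathcal F}(S,T)\le D$, the best possible generalization bound has the order
$$
\min\left\{\sqrt{\frac{d_T}{N_T}},\;\; D+\sqrt{\frac{d_S}{N_S}},\;\; D+\sqrt{\frac{d_T\ln(e+N_S/N_T)}{N_S}}+\frac{d_T}{N_T}\ln\frac{eN_T}{d_T}\right\}.
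$$
Optimizing (1) gives only the first two entries. When the source is unrestricted, *every* infinite VC class has this rate, up to a factor depending only on $d_T$.

- **Convex combinations.** The gap is caused by the method and not by its analysis. In an example with $D=0$, every $\tau$, even one chosen with hindsight, has excess risk $\Omega(\sqrt{d_T/N_T})$, while $O(d_T\ln(eN_T/d_T)/N_T)$ is attainable.

### 1.2 Organization of the Paper

Section 2 states the problems. Sections 3 and 4 introduce the metric, the complexity measures and the constructions behind the lower bounds. Sections 5 and 6 treat the two kinds of domain adaptation. Section 7 compares the results with earlier work, and Section 8 concludes. The proofs are in the appendices.

## 2 Problem Setup

Let $\mathcal G$ be a countable class of functions from $\mathcal X^{(S)}\cup\mathcal X^{(T)}$ to $\{\pm1\}$. The two input spaces may overlap. The loss class is
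$$
\mathcal F=\{(x,y)\mapsto \mathbf 1\{g(x)\ne y\}:g\in\mathcal G\}.
$$
A source is any distribution on $\mathcal X^{(S)}\times\{\pm1\}$, and a target is any distribution on $\mathcal X^{(T)}\times\{\pm1\}$. We write $R_P(g)=P\{g(x)\neq y\}$. The *excess risk* of a classifier $g$ on a target $T$ is $R_T(g)-\inf_{\mathcal G}R_T$.

All samples are independent. Procedures may be randomized, and they know the class and the input spaces. A learner is *proper* if its output lies in $\mathcal G$, as in [ZZY]. The letters $c,C$ denote positive absolute constants.

### 2.1 Domain Adaptation with Multiple Sources

The learner receives $N_k$ samples from each of the sources $S_1,\dots,S_K$, and no target samples.

### 2.2 Domain Adaptation Combining Source and Target Data

The learner receives $N_S$ samples from a source $S$ and $N_T$ samples from the target $T$. We denote the expectations by $\mathrm E^{(S)},\mathrm E^{(T)}$ and the empirical means by $\mathrm E^{(S)}_{N_S},\mathrm E^{(T)}_{N_T}$. The quantity bounded in [ZZY] is $\sup_{f\in\mathcal F}|\mathrm E_\tau f-\mathrm E^{(T)}f|$, where
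$$
\mathrm E_\tau=\tau\mathrm E^{(T)}_{N_T}+(1-\tau)\mathrm E^{(S)}_{N_S}.
$$
We allow an arbitrary estimate $(\widehat{\mathrm E}f)_{f\in\mathcal F}$ in place of $\mathrm E_\tau$, and call $\sup_f|\widehat{\mathrm E}f-\mathrm E^{(T)}f|$ its *generalization error*.

Minimizing the estimate gives a proper learner whose excess risk is at most twice this error, up to an arbitrarily small slack. Hence every lower bound for proper learners also bounds the generalization error.

## 3 Integral Probability Metric

The difference between two domains is measured by
$$
D_{\mathcal F}(S,T)=\sup_{f\in\mathcal F}\big|\mathrm E^{(S)}f-\mathrm E^{(T)}f\big|.
$$
This metric constrains the mean of each loss. It leaves great freedom in how the losses of different classifiers are correlated. Our lower bounds use this freedom to build sources that reproduce all target risks, yet reveal little about which classifier is good.

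**Definition 3.1.** Let $0<\rho\le1/16$. A *$(\rho,\kappa_S,\kappa_T)$-hiding family* for $\mathcal G$ consists of sources $P_0,\dots,P_L$ and targets $Q_0,\dots,Q_L$ with the following properties.

1. Under $P_0$ and $Q_0$, the label is a fair coin independent of the input.
2. For every $j$, $D_{\mathcal F}(P_j,Q_j)=0$. Also $P_j\le\kappa_SP_0$ and $Q_j\le\kappa_TQ_0$ as measures.
3. Every $Q_j$ has a risk minimizer in $\mathcal G$. Each $g\in\mathcal G$ has excess risk below $1/10$ on at most $\rho L$ of $Q_1,\dots,Q_L$.

The family is *strong* if the last statement also holds for classifiers outside $\mathcal G$, and no classifier has negative excess risk on any $Q_j$.

## 4 Complexity Measures of Function Classes

We measure complexity by the VC dimensions of $\mathcal G$ on $\mathcal X^{(S)}$ and on $\mathcal X^{(T)}$. They control the uniform entropy number and the Rademacher complexity on the respective domains.

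**Definition 4.1.** Let $\mathcal H$ be a class on $\mathcal X^{(T)}$. An *extension* of $\mathcal H$ consists of a source input space and a class $\mathcal G$ whose restriction to $\mathcal X^{(T)}$ is $\mathcal H$.

A bound that involves only the target complexity, however that is measured, must hold for all extensions of $\mathcal H$. The next two lemmas provide hiding families. The first has absolute constants, and the second applies to every sufficiently large class.

**Lemma 4.1.** *Let $q\ge16$ be a power of two. There is a class with at most $2q^2$ members, and with VC dimension at most $2$ on its target domain, that has a strong $(1/q,2,q)$-hiding family.*

**Lemma 4.2.** *Let $\mathcal H$ have finite VC dimension $d\ge1$, and let $L\ge64d$ be an integer. If $\ln|\mathcal H|>7d2^d\ln L$, then some extension of $\mathcal H$ has a $(4d/L,16d,2L)$-hiding family.*

## 5 Learning Processes of Domain Adaptation with Multiple Sources

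In this section, we show that without target data the source complexity cannot be removed, whatever the class on the target domain.

### 5.1 Generalization Bounds

Choose one representative in $\mathcal G$ for each member of a finite class $\mathcal H$. Estimate its risk by the source empirical risk with weights $\mathbf w$. By Hoeffding's inequality, the expected generalization error is at most
$$
\sum_k w_kD_{\mathcal F}(S_k,T)+\sqrt{\frac{\ln(2|\mathcal H|)}{2}\sum_k\frac{w_k^2}{N_k}}. \tag{2}
$$
This holds for every extension. One would like to replace $\ln|\mathcal H|$ by the VC dimension of $\mathcal H$.

Let $N^*(\mathcal H)$ be the least $N\ge1$ with the following property. For every extension and all sample sizes with $\sum_kN_k=N$, some proper learner has expected excess risk at most $1/100$ whenever all the $D_{\mathcal F}(S_k,T)$ vanish. Put $N^*(\mathcal H)=\infty$ if there is no such $N$.

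**Theorem 5.1.** *If $\mathcal H$ is infinite, then $N^*(\mathcal H)=\infty$. If $3\le|\mathcal H|<\infty$ and $\mathcal H$ has VC dimension $d$, then*
$$
\max\{d,\;c\,4^{-d}\ln|\mathcal H|\}\le N^*(\mathcal H)\le C\ln|\mathcal H|.
$$
*In particular, $N^*(\mathcal H)\ge c\ln\ln|\mathcal H|$.*

When source and target have the same distribution, $O(d)$ samples suffice. Thus zero metric is a much weaker assumption than equality of the distributions. For every class of bounded VC dimension, the cardinality term in (2) is already optimal.

### 5.2 Sharpness

The double logarithm is attained, so the exponential dependence on $d$ in Theorem 5.1 is necessary.

**Theorem 5.2.** *There are arbitrarily large finite classes with $N^*(\mathcal H)\le C\ln\ln|\mathcal H|$.*

These classes consist of $M$ singletons and $O(\ln M)$ further classifiers. The singletons alone need $\Omega(\ln M)$ samples, by Theorem 5.1. Enlarging a class can therefore make adaptation exponentially easier, because each added classifier places one more constraint on the sources.

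## 6 Learning Process of Domain Adaptation Combining Source and Target Data

In this section, we find the exact cost of removing the source complexity when target data are available.

### 6.1 Generalization Bounds

Fix $N_S$, $N_T$ and $D\ge0$, and define
$$
\mathsf{Gen}(\mathcal G)=\inf_{\widehat{\mathrm E}}\ \sup_{(S,T):\,D_{\mathcal F}(S,T)\le D}\ \mathbb E\sup_{f\in\mathcal F}\big|\widehat{\mathrm E}f-\mathrm E^{(T)}f\big|.
$$
Let $\mathsf{Exc}(\mathcal G)$ be the minimax expected excess risk over the same pairs, with improper learners allowed. Put
$$
\varphi=\frac{d_T}{N_T}\ln\frac{eN_T}{d_T},\qquad u=\sqrt{\frac{d_T\ln(e+N_S/N_T)}{N_S}},
$$
$$
\Psi(z)=\min\Big\{\sqrt{d_T/N_T},\ \ D+\sqrt{d_S/N_S},\ \ D+u+z\Big\}.
$$

**Theorem 6.1.** *Let $2\le d_T\le d_S\le\infty$, $N_T\ge d_T$ and $N_S\ge1$. Take suprema over the classes of VC dimension at most $d_S$ on the source domain and at most $d_T$ on the target domain. Then*
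$$
c\,\Psi(\varphi)\le\sup_{\mathcal G}\mathsf{Gen}(\mathcal G)\le C\,\Psi(\varphi),
\qquad
c\,\Psi(d_T/N_T)\le\sup_{\mathcal G}\mathsf{Exc}(\mathcal G)\le C\,\Psi(\varphi).
$$

The generalization error is thus determined throughout this range, logarithms included. The two bounds on the excess risk match when $N_S\le N_T/\varphi$, since then $\varphi\le Cu$. For larger $N_S$ they may differ by the factor $\ln(eN_T/d_T)$, and we do not close that gap.

The third entry of $\Psi$ is attained by the following estimate. Set
$$
\delta=\max\Big\{\varphi,\ \frac{N_T}{N_S+N_T}\Big\}.
$$
Choose a maximal subset $\Lambda\subset\mathcal F$ whose members are at distance greater than $\delta$ from each other, in the empirical $\ell_1$ norm of the *target* sample. Let $\pi f$ be a point of $\Lambda$ nearest to $f$, and define
$$
\widehat{\mathrm E}f=\mathrm E^{(S)}_{N_S}(\pi f)+\mathrm E^{(T)}_{N_T}(f-\pi f). \tag{3}
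$$

**Theorem 6.2.** *Let $\mathcal G$ have VC dimension at most $d_T$ on the target domain, where $1\le d_T\le N_T$. For every source and every target, the estimate (3) satisfies*
$$
\mathbb E\sup_{f\in\mathcal F}\big|\widehat{\mathrm E}f-\mathrm E^{(T)}f\big|\le D_{\mathcal F}(S,T)+C(u+\varphi).
$$

This estimate needs neither $D$ nor $d_S$. The ratio $N_T/(N_S+N_T)$, which [ZZY] recommend as the value of $\tau$, appears here as the radius of the net.

### 6.2 Asymptotic Convergence

The lower bound is not confined to specially chosen target classes.

**Theorem 6.3.** *Let $\mathcal H$ be any infinite class of finite VC dimension $d_T\le N_T$. Take suprema over the extensions $\mathcal G$ of $\mathcal H$, and put $d_S=\infty$ in $\Psi$. Then*
$$
\frac{c}{d_T}\,\Psi(\varphi)\le\sup_{\mathcal G}\mathsf{Gen}(\mathcal G)\le C\,\Psi(\varphi).
$$

Let $D=0$ and $N_S\to\infty$. By (2), the worst-case error tends to zero for every finite class. For every infinite VC class, including thresholds, it stops at the order $\ln(eN_T)/N_T$. No intermediate behavior occurs.

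### 6.3 Rate of Convergence

For $D=0$ and $d_S=\infty$, Theorem 6.1 gives three regimes.

| Source sample size | Minimax generalization error |
|---|---|
| $N_S\le N_T$ | $\sqrt{d_T/N_T}$ |
| $N_T\le N_S\le N_T/\varphi$ | $\sqrt{d_T\ln(e+N_S/N_T)/N_S}$ |
| $N_S\ge N_T/\varphi$ | $d_T\ln(eN_T/d_T)/N_T$ |

Convex combinations can remain at the first rate, however large $N_S$ is.

**Theorem 6.4.** *Let $N_T\ge d_T\ge1$ and $N_S\ge256d_T$. There are a finite class of VC dimension $d_T$ on the target domain and a pair $(S,T)$ with $D_{\mathcal F}(S,T)=0$ such that*
$$
\mathbb E\min_{\tau\in[0,1]}\Big(R_T(g_\tau)-\min_{\mathcal G}R_T\Big)\ge\frac1{256}\sqrt{\frac{d_T}{N_T}},
$$
*for any choice of minimizers $g_\tau$ of $\mathrm E_\tau$.*

Consequently, $\mathbb E\inf_\tau\sup_f|\mathrm E_\tau f-\mathrm E^{(T)}f|$ is at least half this amount. On the same instance, (3) has error $O(\varphi)$ once $N_S\ge N_T/\varphi$.

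## 7 Prior Works

Convex combinations of source and target risks were analyzed by Ben-David et al. [BBC], and under the integral probability metric in [ZZY]. The same metric is the $\mathcal Y$-discrepancy of Mohri and Muñoz Medina [MM]. Ben-David and Urner [BU] proved hardness results under covariate shift and showed that unlabeled target data can help. Their assumptions do not make all source and target risks equal.

The closest minimax theory is that of Hanneke and Kpotufe [HK19, HK24]. For a broad range of notions of relatedness, they show that the best rate expressible through those notions is the smaller of a source-only and a target-only rate. They obtain faster rates when target data can discard classifiers that are good on the source and bad on the target. At zero metric there are no such classifiers. The gain in Theorem 6.1 comes instead from the difference between the two complexities.

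Zhou and Yang [ZY] found gains from using both samples in nonparametric regression under covariate shift. Chen and Feng [CF] showed that reweighted support vector machines are suboptimal when source labels are reversed. In Theorem 6.4, by contrast, the source has no bias at all. Uniform mean estimation by arbitrary estimators, from a single distribution, is studied in [CKW, DDH].

Several of our tools are borrowed. Learning through a net goes back to Benedek and Itai [BI], and nets built from a sample appear in [BK, HKLM]. The estimate (3) has the form of a two-level Monte Carlo method [He]. The first step of Lemma 4.2 adapts the low-crossing argument of Chazelle and Welzl [CW], and its second step is classical double sampling. Lemma B.2 is the standard hypercube bound.

## 8 Conclusion

We have determined when the source complexity can be removed from generalization bounds based on the integral probability metric. Without target data, this is possible only for classes that are finite on the target domain. With target data, the optimal bound is $\Psi(\varphi)$. A two-level estimate attains its new entry, and convex combinations do not.

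The lower bounds choose the behavior of the class on the source domain adversarially, so a particular extension may be easier. It remains open whether the logarithm in $\varphi$, which is necessary for the generalization error, is also necessary for the excess risk.

## Appendix A. Construction of Hiding Families

We use Sauer's lemma and the following results.

- **Packing bound** [Ha]. Consider a binary class of VC dimension at most $d$, a probability measure, and $0<\delta\le1$. A subset whose members pairwise disagree with probability greater than $\delta$ has size at most $e(d+1)(2e/\delta)^d\le(4e^2/\delta)^d$.
- **Dual dimension** [As]. If $\mathcal H$ has VC dimension $d$, then the functions $h\mapsto h(x)$ form a class of VC dimension less than $2^{d+1}$.

### A.1 Proof of Lemma 4.1

Let $\mathcal X^{(T)}$ be the projective plane of order $q$. It has $L=q^2+q+1\le2q^2$ points and as many lines. Each line has $q+1$ points, two lines share exactly one point, and two points lie on exactly one line. For each line $h$, the classifier $g_h$ is positive exactly on $h$. No three points are shattered.

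**Targets.** Let $U$ be uniform on the plane, and let $U_j$ be uniform on line $j$. Under $Q_0$, the input has law $U$ and the label is fair. Put
$$
Q_j=\tfrac14\,U_j\otimes\delta_{+1}+\tfrac14\,U\otimes\delta_{-1}+\tfrac12\,Q_0 .
$$
Since $U_j\le(q+1)U$, we have $Q_j\le qQ_0$. A classifier with positive set $A$ has risk
$$
\tfrac12-\tfrac14\big(U_j(A)-U(A)\big).
$$
The difference $U_j(A)-U(A)$ is largest when $A$ is line $j$, and it then exceeds $1-1/q$. So no classifier has negative excess risk, and excess risk below $1/10$ forces $U_j(A)-U(A)>1/2$.

List the points of a uniformly random line in random order. Any two entries form a uniformly random pair of distinct points, so their indicators of $A$ have nonpositive covariance. Thus $U_j(A)$ has mean $U(A)$ and variance at most $1/(4(q+1))$. By Chebyshev's inequality, at most a fraction $1/q$ of the lines satisfy $U_j(A)-U(A)>1/2$.

**Sources.** With $\beta=q/(2(q+1))$, the incidence properties give
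$$
R_{Q_j}(g_h)=\tfrac12-\tfrac\beta2\big(\mathbf 1\{h=j\}-1/L\big). \tag{4}
$$
Let $\mathcal X^{(S)}=\mathbb F_2^r$ with $2^r=2q^2$. Extend the $g_h$ to this space as distinct characters, which are orthonormal under the uniform measure. Under every $P_j$ the input is uniform. Under $P_0$ the label is fair, and for $j\ge1$ we set
$$
\mathbb E_{P_j}[y\mid x]=\beta\Big(g_j(x)-\frac1L\sum_hg_h(x)\Big)\in[-1,1].
$$
Then $P_j\le2P_0$. By orthonormality, $R_{P_j}(g_h)$ equals (4). ∎

### A.2 Proof of Lemma 4.2

Say that $h$ *cuts* a pair of points if it labels them differently.

**Step 1: a distribution on rarely cut pairs.** Call two points equivalent if no $h\in\mathcal H$ cuts them. If there are $M$ equivalence classes, then $|\mathcal H|\le(M+1)^d$. So we can choose a finite set $X_0$ of more than $L^{6\cdot2^d}$ pairwise inequivalent points.

Let $\mu$ be any distribution on $\mathcal H|_{X_0}$. Since $L\ge4e^2$,
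$$
(4e^2L^2)^{2^{d+1}}\le L^{6\cdot 2^d}<|X_0|.
$$
The packing bound for the dual class therefore gives two distinct points of $X_0$ that are cut with $\mu$-probability at most $L^{-2}$. By the minimax theorem for finite games, there is a distribution $\nu$ on pairs of distinct points of $X_0$ such that every $h$ cuts a $\nu$-random pair with probability at most $L^{-2}$.

**Step 2: $L$ pairs of which each classifier cuts at most $t=4d$.** Draw $L^2$ independent pairs from $\nu$. Let $A$ be the event that some $h$ cuts at least $t$ of the first $L$ pairs. Let $A'$ be the event that some $h$ does so and cuts none of the remaining pairs.

On $A$, select such an $h$ using only the first $L$ pairs. It cuts none of the others with probability at least $(1-L^{-2})^{L^2}\ge1/4$. Hence $\Pr(A)\le4\Pr(A')$.

Now fix the $L^2$ pairs and permute them at random. By Sauer's lemma, at most $(2L^2+1)^d\le L^{3d}$ subsets occur as the set of pairs cut by some $h$. A fixed subset of size at least $t$ falls entirely into the first $L$ positions with probability at most $L^{-t}$. Thus $\Pr(A)\le4L^{-d}<1$.

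Fix pairs $(x_j,x_j')$, $1\le j\le L$, for which $A$ fails, and put
$$
a_{hj}=\tfrac12\big(h(x_j)-h(x'_j)\big)\in\{-1,0,1\},\qquad t_h=\sum_j|a_{hj}|\le t.
$$
The points of each pair are inequivalent, so we can order them to have $\max_ha_{hj}=1$.

**Step 3: targets.** Under $Q_0$, choose a pair uniformly, one of its two points uniformly, and a fair label. Put
$$
Q_j=\tfrac16\delta_{(x_j,+1)}+\tfrac16\delta_{(x'_j,-1)}+\tfrac23Q_0 .
$$
Then $Q_j\le2LQ_0$ and $R_{Q_j}(h)=1/2-a_{hj}/6$. Excess risk below $1/10$ requires $a_{hj}=1$. For each $h$, this holds for at most $t$ indices $j$.

**Step 4: sources.** A source input is a pair $(\sigma,\omega)\in\{-1,0,1\}^L\times[-1,1]$. Under $P_0$, the coordinates of $\sigma$, the number $\omega$ and the fair label are independent. The number $\omega$ is uniform, and each $\sigma_i$ takes each of the values $\pm1$ with probability $1/(2t)$. Let $P_j$ be $P_0$ conditioned on $\{\sigma_j=1,\,y=1\}$. Then $P_j\le4tP_0=16dP_0$.

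If exactly one index $i$ has $a_{hi}\sigma_i\ne0$, put
$$
\phi_h(\sigma)=\tfrac13(1-1/t)^{1-t_h}a_{hi}\sigma_i.
$$
Otherwise put $\phi_h(\sigma)=0$. Then $|\phi_h|\le e/3<1$. Extend $h$ by setting $h(\sigma,\omega)=+1$ exactly when $\omega\le\phi_h(\sigma)$. Its mean over $\omega$ is $\phi_h(\sigma)$.

Now condition on $\sigma_j=1$. If $a_{hj}=0$, then $\phi_h$ is an odd function of the other coordinates and has mean zero. If $a_{hj}\ne0$, then $\phi_h$ is nonzero exactly when the other $t_h-1$ relevant coordinates vanish, so its mean is $a_{hj}/3$. In both cases,
$$
R_{P_j}(h)=1/2-a_{hj}/6=R_{Q_j}(h).\qquad∎
$$

## Appendix B. Minimax Inequalities

From here on, write $n=N_T$ and $N=N_S$.

We use Fano's inequality in the following form. Let $j$ be uniform on a finite set, and suppose that each possible output succeeds for at most a fraction $\rho$ of the values of $j$. If the law of the data under every $j$ is within Kullback–Leibler divergence $I$ of one fixed law, then
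$$
\Pr(\text{success})\le\frac{I+\ln2}{\ln(1/\rho)}. \tag{5}
$$

### B.1 Lower Bounds from Hiding Families

Let $\mathcal G^B$ be the class that acts on $B$ disjoint copies of the input spaces, with a separate choice of a member of $\mathcal G$ on each copy.

**Lemma B.1.** *Suppose that $\mathcal G$ has a $(\rho,\kappa_S,\kappa_T)$-hiding family. With the convention $1/0=\infty$, put*
$$
r_S=\sqrt{\frac{B\ln(1/\rho)}{16\kappa_SN}},\qquad r_T=\sqrt{\frac{B\ln(1/\rho)}{16\kappa_Tn}}.
$$
*The following statements hold for $\mathcal G^B$, in the worst case over pairs with zero metric.*

*(a) Every proper learner has expected excess risk at least*
$$
\frac1{40}\min\Big\{\frac12,\ r_S,\ \max\Big(r_T,\frac B{2n}\Big)\Big\}.
$$
*If the family is strong, this holds for every learner.*

*(b) If $n\ge B$, every estimate has expected generalization error at least $c\min\{r_S,\ (B/n)\ln(en/B)\}$.*

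*Proof.* Fix an integer $k\ge1$ and a number $0<\lambda\le1/2$. Give each *cell* $(b,i)\in[B]\times[k]$ an independent uniform index $s_{bi}\in[L]$.

To draw from the target $T_s$, choose a cell $(b,i)$ uniformly. With probability $\lambda$ the draw is *active* and comes from $Q_{s_{bi}}$. Otherwise it comes from $Q_0$. The result is placed in copy $b$. Define the source $S_s$ in the same way from the $P_j$. By linearity, $D_{\mathcal F}(S_s,T_s)=0$.

Fix all indices except $s_{bi}$. Let $S'$ be obtained from $S_s$ by using $P_0$ for the active draws of that cell. On copy $b$ we have $S'\ge P_0/(2B)$. Therefore
$$
\mathrm{KL}(S_s\|S')\le\chi^2(S_s\|S')\le2B\Big(\frac{\lambda}{Bk}\Big)^2\chi^2(P_{s_{bi}}\|P_0)\le\frac{2\kappa_S\lambda^2}{Bk^2}.
$$
So if $\lambda\le kr_S$, the whole source sample contributes at most $\frac18\ln(1/\rho)$ to $I$ in (5). The same holds for the target sample if $\lambda\le kr_T$. Since $\rho\le1/16$, the right side of (5) is at most $1/2$ whenever $I\le\frac14\ln(1/\rho)$.

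*(a)* Take $k=1$, and let $\lambda$ be the minimum in the statement. The excess risk on $T_s$ is $\lambda/B$ times the sum over $b$ of the excess risks on $Q_{s_{b1}}$. These terms are nonnegative for proper learners, and for all learners if the family is strong.

Say that the learner succeeds on copy $b$ if its term is below $1/10$. Condition on the indices of the other copies.

- If $\lambda\le r_T$, then (5) shows that the learner fails with probability at least $1/2$.
- Otherwise $\lambda\le B/(2n)$. With probability at least $1/2$, no target draw in copy $b$ is active. This event is independent of $s$ and of the source sample. Given the event, the target sample is independent of $s_{b1}$, so (5) gives conditional failure probability at least $1/2$.

The learner thus fails on each copy with probability at least $1/4$. Its expected excess risk is at least $\lambda/40$.

*(b)* Let $k$ be the least integer with $k\ln k\ge n/B$. Then $k\le5(n/B)/\ln(en/B)$. Take $\lambda=\min\{1/2,kr_S\}$ and $p=\lambda/(Bk)$.

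Call a cell *missed* if it has no active target draw. A given cell is missed with probability
$$
p_0=(1-p)^n\ge e^{-2pn}\ge1/k.
$$
Two given cells are both missed with probability $(1-2p)^n\le p_0^2$. By the second moment inequality, each copy has a missed cell with probability at least $kp_0/(1+kp_0)\ge1/2$. Call the first missed cell of each such copy *hidden*.

Reveal the cell and the activity of every target draw, and reveal all indices of cells that are not hidden. Draw $s'$ from the conditional law of $s$ given this information and both samples, conditionally independently of $s$. Then $s'$ agrees with $s$ outside the hidden cells. Also, $s$ and $s'$ have the same joint law with the data. By the triangle inequality, the expected error of any estimate is at least
$$
\tfrac12\,\mathbb E\sup_{g\in\mathcal G^B}\big|R_{T_s}(g)-R_{T_{s'}}(g)\big|. \tag{6}
$$

Let $g_j$ minimize $R_{Q_j}$ over $\mathcal G$. Consider a hidden cell with $s_{bi}=j$ and $s'_{bi}=j'$. Condition on the revealed information and on all other entries of $s$. Then $j$ is uniform, the target sample is independent of $j$, and $j'$ is a randomized function of the data. By (5), with probability at least $1/2$ the classifier $g_{j'}$ has excess risk at least $1/10$ on $Q_j$. In that case,
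$$
(R_{Q_j}-R_{Q_{j'}})(g_{j'})-(R_{Q_j}-R_{Q_{j'}})(g_j)\ge1/10.
$$

The function $R_{T_s}-R_{T_{s'}}$ is a sum of $B$ terms, each depending on one copy only. We have shown that each term has oscillation at least $\lambda/(10Bk)$ with probability at least $1/4$. The supremum of the absolute value of the sum is at least half the sum of the oscillations. Hence (6) is at least $\lambda/(160k)$, which proves (b). ∎

### B.2 The Hypercube Bound

**Lemma B.2.** *Suppose that a class shatters $d$ points. For $s\in\{\pm1\}^d$, let $T_s$ be uniform on these points with $\mathbb E[y\mid x]=2\eta s_x$, where $\eta\le\frac18\min\{1,\sqrt{d/m}\}$. Every learner that sees $m$ samples has expected excess risk at least $\eta/2$ for some $s$.*

*Proof.* Let $s$ be uniform. Replacing the label at one point by a fair coin changes the law of the sample by at most $4m\eta^2/d\le1/16$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is less than $1/4$. So the learner misses the sign at that point with probability at least $1/4$. Each miss costs $2\eta/d$. ∎

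We apply this lemma in two ways, for $n\ge d$. First take $S=T_s$. Second, give the source the same inputs with fair labels, so that it carries no information and $D_{\mathcal F}(S,T_s)\le\eta$. Thus every class that shatters $d$ points common to both domains satisfies
$$
\mathsf{Exc}\ge c\sqrt{d/(n+N)}\qquad\text{and}\qquad\mathsf{Exc}\ge c\min\{D,\sqrt{d/n}\}. \tag{7}
$$

## Appendix C. Proofs of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1

The upper bound follows from (2) with $w_k$ proportional to $N_k$.

For the lower bound, suppose that $N=N^*(\mathcal H)$ is finite, and take all sources equal. If $\mathcal H$ shatters $N$ points, Lemma B.2 gives excess risk at least $1/16$, a contradiction. Hence $d<N$.

Let $L=\lceil4d\,e^{64dN}\rceil\le e^{70dN}$, and suppose that Lemma 4.2 applies with this $L$. Its family has $\ln(1/\rho)\ge64dN=4\kappa_SN$, so $r_S\ge1/2$ for $B=1$. Lemma B.1(a) with $n=0$ gives excess risk at least $1/80$, again a contradiction. Therefore
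$$
\ln|\mathcal H|\le7d2^d\ln L\le490\,d^22^dN\le C4^dN.
$$
In particular, $\mathcal H$ is finite. Since $d<N$, we also get $\ln\ln|\mathcal H|\le CN$. ∎

### C.2 Proof of Theorem 5.2

Let $\alpha=1/1000$ and let $r$ be large. Draw $M=\lfloor e^{\alpha^2r/4}\rfloor$ uniform vectors from $\{\pm1\}^r$. By Hoeffding's inequality and a union bound, with positive probability every two of them satisfy $|\langle x,z\rangle|\le\alpha r$. Let $\mathcal X^{(T)}$ be such a set.

Let $\mathcal H$ consist of the singletons $h_x(z)=2\cdot\mathbf 1\{z=x\}-1$ and the coordinate functions $e_i(z)=z_i$. Fix a point $x^0$. For every $x$, the function
$$
h_{x^0}+\frac2r\sum_{i=1}^r(x_i-x^0_i)\,e_i
$$
is within $4\alpha$ of $h_x$ everywhere on $\mathcal X^{(T)}$. The absolute values of its coefficients sum to at most $5$.

In any extension, choose representatives of $h_{x^0},e_1,\dots,e_r$. At zero metric, the pooled source sample gives unbiased estimates of their target correlations $\mathbb E_T[yh(x)]$. The expected largest error is at most $\sqrt{2\ln(2r+2)/N}$.

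The linear combinations above then estimate the correlations of all singletons. Choosing the member of $\mathcal H$ with the largest estimated correlation gives expected excess risk at most
$$
4\alpha+5\sqrt{2\ln(2r+2)/N}.
$$
This is at most $1/100$ once $N\ge C\ln r$. Finally, $\ln r\le2\ln\ln|\mathcal H|$ for large $r$. ∎

## Appendix D. Proofs of Theorems 6.1–6.4

Throughout this appendix, $d=d_T$.

### D.1 Deviation Inequalities

Let $\mathcal F$ be a $\{0,1\}$-valued class of VC dimension at most $d$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. For $0<\sigma\le1$,
$$
\mathbb E\sup_{P|f-f'|\le\sigma^2}\big|(P_n-P)(f-f')\big|\le C\Big(\sigma\sqrt{\frac{d\ln(e/\sigma)}n}+\frac{d\ln(e/\sigma)}n\Big). \tag{8}
$$
This is the maximal inequality for classes of VC type [CCK, Corollary 5.1]. It applies because the packing bound gives the differences uniform $L_2$ covering numbers at most $(C/\xi)^{4d}$ at radius $\xi$. We also use the classical bound $\mathbb E\sup_f|P_nf-Pf|\le C\sqrt{d/n}$.

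For a class of sets with growth function $\Pi$, the relative deviation inequality [BBL, Theorem 5.1] states that
$$
\Pr\Big\{\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>\xi\Big\}\le4\,\Pi(2n)\,e^{-n\xi^2/4}. \tag{9}
$$
On each domain, the loss class has the same VC dimension as $\mathcal G$.

### D.2 Proof of Theorem 6.2

We have $d/n\le\varphi\le\delta\le1$, and
$$
\widehat{\mathrm E}f-\mathrm E^{(T)}f=(\mathrm E^{(S)}-\mathrm E^{(T)})\pi f+(\mathrm E^{(S)}_{N}-\mathrm E^{(S)})\pi f+(\mathrm E^{(T)}_{n}-\mathrm E^{(T)})(f-\pi f).
$$
The first term is at most $D_{\mathcal F}(S,T)$ in absolute value.

The net $\Lambda$ is independent of the source sample and has at most $(4e^2/\delta)^d$ members. Moreover, $\ln(e/\delta)\le2\ln(e+N/n)$. By Hoeffding's inequality, the expected supremum of the second term is at most $\sqrt{\ln(2(4e^2/\delta)^d)/(2N)}\le Cu$.

For the third term, apply (9) to the sets $\{f\ne f'\}$. Their growth function satisfies $\Pi(2n)\le(2en/d)^{2d}\le e^{4n\varphi}$. If such a set has empirical mass at most $\delta$ and true mass above $32\delta$, its relative deviation exceeds $\sqrt{30\delta}$. The probability that some such set exists is at most
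$$
4e^{4n\varphi-7.5n\delta}\le4e^{-n\varphi}\le2\varphi.
$$
The third term is always at most $2$ in absolute value, so this event contributes at most $4\varphi$.

By maximality of $\Lambda$, we have $\mathrm E_n^{(T)}|f-\pi f|\le\delta$ for all $f$. So outside this event, $\mathrm E^{(T)}|f-\pi f|\le32\delta$ for all $f$. By (8) with $\sigma^2=\min\{1,32\delta\}$, the remaining contribution is at most
$$
C\Big(\sqrt{\frac{\delta d\ln(e/\delta)}n}+\frac{d\ln(e/\delta)}n\Big).
$$
The second summand is at most $\varphi$. The first is at most $\varphi$ if $\delta=\varphi$, and at most $\sqrt2\,u$ if $\delta=n/(n+N)$. ∎

### D.3 Proof of Theorem 6.1

The three entries of $\Psi(\varphi)$ are attained by the target empirical mean, the source empirical mean and the estimate (3). Since $\mathsf{Exc}\le2\,\mathsf{Gen}$, both upper bounds follow.

For the lower bounds we may assume $d_S<\infty$, and then pass to the limit. Put $a=\sqrt{d/n}\le1$ and $b=\sqrt{d_S/N}$. Then
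$$
\Psi(z)\le\min\{a,D\}+\min\{a,b,u\}+\min\{a,b,z\}, \tag{10}
$$
so it suffices to prove a lower bound of the order of each summand.

Applied to the full class on $d$ points, (7) gives the first summand. If $d_S<5d$, it also gives $c\min\{a,b\}$, and the proof is complete.

Now suppose $d_S\ge5d$. Put $B=\lfloor d/2\rfloor\ge d/3$ and $J=\lfloor d_S/d\rfloor-1$, so that $J\ge\max\{4,d_S/(2d)\}$. For an integer $4\le j\le J$, take $B$ copies of the class in Lemma 4.1 with $q=2^j$. The target VC dimension is at most $2B\le d$. The class has at most $2^{B(2j+1)}\le2^{d_S}$ members, so its source VC dimension is at most $d_S$. In Lemma B.1 we have
$$
r_S\ge c\sqrt{dj/N},\qquad r_T\ge c\sqrt{dj/(2^jn)}.
$$

*Third summand.* Take $j=J$, so that $r_S\ge cb$. Lemma B.1(a) gives $\mathsf{Exc}\ge c\min\{b,d/n\}$. Lemma B.1(b) gives $\mathsf{Gen}\ge c\min\{b,\varphi\}$.

*Second summand.* If $N<16n$, then (7) gives $\mathsf{Exc}\ge ca$. Otherwise take $j=\min\{J,\lfloor\log_2(N/n)\rfloor\}$. Then $2^jn\le N$, and Lemma B.1(a) gives
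$$
\mathsf{Exc}\ge c\min\{1,\sqrt{dj/N}\}\ge c\min\{a,b,u\}.\qquad∎
$$

### D.4 Proof of Theorem 6.3

The upper bound follows from Theorem 6.2 and the target empirical mean. For the lower bound, use (10) with $b=\infty$. Its first summand follows from (7) with $\mathcal X^{(S)}=\mathcal X^{(T)}$.

Since $\mathcal H$ is infinite, Lemma 4.2 applies for every $L\ge64d$. We use Lemma B.1 with $B=1$, so the class remains an extension of $\mathcal H$. For large $L$, part (b) gives $\mathsf{Gen}\ge c\ln(en)/n\ge c\varphi/d$.

Next take $L=64d\lceil N/n\rceil$. Then $\ln(1/\rho)\ge\ln(e+N/n)$, and both $\kappa_SN$ and $\kappa_Tn$ are at most $128d(n+N)$. Part (a) gives
$$
\mathsf{Gen}\ge c\min\Big\{1,\sqrt{\frac{\ln(e+N/n)}{d(n+N)}}\Big\}\ge\frac cd\min\{a,u\}.\qquad∎
$$

### D.5 Proof of Theorem 6.4

For each $b\in[d]$, take a *signal point* $x_b$ and a set $U_b$ of $4N^2$ *noise points*. The target domain consists of the signal points, and the source domain consists of all points. On each block $\{x_b\}\cup U_b$, a classifier has two options:

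- it is identically $+1$; or
- it is $-1$ at $x_b$ and arbitrary on $U_b$.

Let $\eta=\frac1{16}\sqrt{d/n}$. The target is uniform on the signal points, with label mean $\eta$. With probability $1/2$, the source draws a uniform signal point with label mean $2\eta$. Otherwise it draws a uniform noise point with a fair label. On both domains, the risk of $g$ is
$$
\frac12-\frac\eta{2d}\sum_bg(x_b).
$$
So the metric is zero, and each block with $g(x_b)=-1$ adds $\eta/d$ to the excess risk. Fix a block $b$.

**Source sample.** Let $V$ be the number of negative labels in $U_b$ minus the sum of the labels at $x_b$. Then $\mathbb EV=N(1/4-\eta)/d\ge N/(8d)$ and $\operatorname{Var}V\le N/d$. By Chebyshev's inequality, $\Pr(V\le0)\le64d/N\le1/4$.

Some noise point is repeated with probability at most $1/8$. If none is repeated, the second option can fit all labels in $U_b$, and it then makes $V$ fewer errors than the first. So the source sample strictly prefers the second option with probability at least $5/8$.

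**Target sample.** If the labels at $x_b$ were fair, their sum would be negative with probability at least $\frac14(1-(1-1/d)^n)\ge\frac14(1-1/e)$. The actual law of the sample is within Kullback–Leibler divergence $n\eta^2/d=1/256$ of this law, and hence within total variation $0.045$. So the target sample strictly prefers $g(x_b)=-1$ with probability at least $1/10$.

The two samples are independent, so both preferences occur with probability at least $1/16$. In that case every minimizer of $\mathrm E_\tau$, for every $\tau\in[0,1]$, has $g(x_b)=-1$. Summing over the blocks gives the lower bound $\eta/16$. ∎

## References

[As] P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.

[BBC] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[BBL] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

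[BI] G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.

[BK] K. Buescher and P. R. Kumar. Learning by canonical smooth estimation, Parts I and II. *IEEE Trans. Automat. Control*, 1996.

[BU] S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

[CCK] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.

[CF] A. Chen and Y. Feng. Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

[CKW] D. Cohen, A. Kontorovich and R. Weiss. The empirical mean is minimax optimal for local Glivenko–Cantelli. 2025.

[CW] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

[DDH] T. Devale, P. Devulapalli and S. Hanneke. Uniform convergence beyond Glivenko–Cantelli. arXiv:2510.21506.

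[Ha] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[He] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 1998.

[HK19] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[HK24] S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

[HKLM] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

[MM] M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

[ZY] L. Zhou and Y. Yang. On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.

[ZZY] C. Zhang, L. Zhang and J. Ye. Generalization bounds for domain adaptation. arXiv, April 2013.
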